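\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{proposition}[property]{Proposition}

\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\both}{\leftrightsquigarrow}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\half}{\mathsf{mid}}

\title{A Galois theory of acceptable solutions for existential\\
relational concept analysis and its polyadic extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational concept analysis (RCA) builds concept lattices whose attributes refer to concepts.
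On circular data, several families of lattices may be acceptable, i.e.\ saturated and self-supported.
Euzenat, who introduced this notion, asked how RCA stands with respect to Galois connections, and what becomes of acceptability when concepts are conjunctive queries of any arity, as in Graph-FCA.
We address both questions for existential scaling on finite data with unary attributes and binary relations.
We define a polyadic extension of RCA whose least solution consists of the extents of Graph-FCA.
Its acceptable solutions correspond exactly to the clones of polymorphisms of the data that are closed under a directed form of homotopy.
A parallel, finite, description holds for RCA itself.
For the polyadic extension, we deduce that uniqueness of the acceptable solution is undecidable, and that the procedure aiming at the greatest solution may never stabilise.
If the relations are closed under converse, then this procedure stabilises within exponentially many rounds, the greatest solution is finitely generated, and uniqueness is coNEXPTIME-complete.
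Even then, the existence of a third solution is undecidable.

\medskip
\noindent\textbf{Key-words:} relational concept analysis -- Graph-FCA -- fixed-point semantics -- Galois connection -- polymorphism -- homotopy -- undecidability
\end{abstract}

\section{Introduction}

Formal concept analysis (FCA) turns a table of objects and attributes into a lattice of concepts \cite{gw}.
Its theory rests on one Galois connection: the concepts are the closed sets on either side of the table.

Relational concept analysis (RCA) also takes relations between objects into account \cite{rca}.
From a relation $r$ and a concept $X$, it scales a new attribute $\exists r.X$, which may create new concepts.
When the data is circular, concepts can justify one another.
A group of researchers may be recognised by the venues in which they publish, and these venues by the researchers they attract.
The RCA algorithm may find neither concept, since each needs the other.

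This led Euzenat to call \emph{acceptable} those families of lattices whose scaled attributes are exactly the ones built on their own concepts \cite{e23,e25}.
He showed that they form a complete lattice, that RCA returns its least element, and that a dual procedure returns its greatest.
Among the questions he left open are the following two.
Is RCA an instance of a Galois connection extending FCA, or is a common generalisation needed?
And does the same multiplicity of solutions affect Graph-FCA \cite{gfca}, whose concepts are conjunctive queries of any arity, once these queries may refer to named concepts?

Any complete lattice is isomorphic to a concept lattice.
So the first question calls for a dual side that is read directly from the data and that says something new about the solutions.
We find one by studying the second question.
We extend existential scaling to concepts of any arity and call the result \emph{polyadic RCA}.
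Its dual objects are the polymorphisms of the data, and one round of scaling turns out to be exactly one step of a homotopy between them.

\medskip

All results concern existential scaling on finite data with unary attributes and binary relations, the empty extent being always counted as a concept.
For polyadic RCA, we prove the following.
\begin{enumerate}
\item The acceptable solutions correspond to the clones of polymorphisms closed under directed homotopy (Theorem~\ref{th:galois}).
They are the concepts of a single, infinite, formal context (Proposition~\ref{p:context}).
\item If the relations are closed under converse, then the dual procedure stabilises in all arities at once, the greatest solution is generated by the data and one more concept, and uniqueness of the solution is coNEXPTIME-complete (Theorem~\ref{th:converse}).
\item Without this assumption, the dual procedure may never stabilise and uniqueness is undecidable.
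With it, the existence of a third solution is undecidable (Theorem~\ref{th:undec}).
\end{enumerate}
RCA itself has finitely many solutions, so undecidability does not concern it.
We give it a Galois description of the same form (Proposition~\ref{p:rca}).
When the relations are closed under converse, its lattice of solutions is unchanged by removing dominated objects.
For one symmetric relation and no attribute, this decides uniqueness in polynomial time (Proposition~\ref{p:fold}).

\medskip

Section~\ref{s:prelim} gathers the necessary notions and related work.
Section~\ref{s:poly} defines polyadic RCA and Section~\ref{s:galois} establishes the Galois connection.
It is then applied to relations closed under converse (Section~\ref{s:converse}) and to undecidability (Section~\ref{s:undec}).

\section{Preliminaries and related work}\label{s:prelim}

\subsection{Acceptable solutions of RCA}\label{s:rca}

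We treat a relational context as one finite structure $A=\langle G,M,R\rangle$.
The set $G\neq\varnothing$ gathers all objects, $M$ is a set of attributes, seen as subsets of $G$, and $R$ is a set of binary relations on $G$.
If there are several formal contexts, then their sets of objects are put in $M$.
A pair in $r$ is called an $r$-edge.
For $X\subseteq G$, $\exists r.X$ is the set of objects having an $r$-successor in $X$.

Concepts are identified with their extents.
\emph{The empty extent always counts as a concept.}
This amounts to adding an attribute that no object has.
It avoids distinguishing solutions by $\exists r.\varnothing$, which is always its own support.
A family of concept lattices is then a \emph{closure system}: a set $\mathcal C$ of subsets of $G$ which contains $G$ and $\varnothing$ and is closed under intersection.

In \cite{e23}, a solution is determined by its scaled attributes.
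It is \emph{saturated} if it has all the attributes built on its concepts, \emph{self-supported} if it has no other scaled attribute, and \emph{acceptable} if it is both.
Let $\Phi_1(\mathcal C)$ be the least closure system containing $M$ and all $\exists r.X$ with $r\in R$ and $X\in\mathcal C$.
The acceptable solutions of RCA are thus the fixed points of $\Phi_1$, ordered by inclusion.

\subsection{Queries and polymorphisms}

For a set $\Gamma$ of relations on $G$ of arities $k\geq1$, let $[\Gamma]$ consist of the empty relations and of the relations definable from $\Gamma$ by conjunctive queries with equality.
Up to the empty extent, $[M\cup R]$ is the set of extents of Graph-FCA \cite{gfca,kotters}.

The power $A^n$ is the structure on $G^n$ in which attributes and edges hold coordinatewise.
A \emph{polymorphism} is a homomorphism $A^n\to A$ with $n\geq1$, and $\Pol A$ is the set of all polymorphisms.
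An $n$-ary operation \emph{preserves} a relation $X$ if, applied coordinatewise to $n$ tuples of $X$, it returns a tuple of $X$.
We write $\Pol\Gamma$ for the operations preserving all relations in $\Gamma$, and $\Inv C$ for the relations preserved by all operations in $C$.
So $\Pol A=\Pol(M\cup R)$.
A \emph{clone} is a set $C$ of operations containing the projections $\pi_i$ and closed under composition.
Its $n$-ary part is noted $C^{(n)}$.

\begin{theorem}[\cite{geiger,bkkr}]\label{th:polinv}
On a finite set, $\Inv\Pol\Gamma=[\Gamma]$, and $\Pol\Inv C$ is the least clone containing $C$.
\end{theorem}

\subsection{Homotopy}

\begin{definition}[Predecessor]
Let $B$ be a structure with the signature of $A$, and let $f,g:B\to A$ be homomorphisms.
We say that $f$ is a \emph{predecessor} of $g$, noted $f\step g$, if $\langle f(u),g(v)\rangle\in r$ for every $r\in R$ and every $r$-edge $\langle u,v\rangle$ of $B$.
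\end{definition}

This relation is reflexive.
A \emph{path} of length $d$ is a sequence $f_0\step\cdots\step f_d$.
For $C\subseteq\Pol A$, $\pred(C)$ is the set of polymorphisms which are predecessors of a member of $C$ of the same arity.

\begin{property}[Composition]\label{p:comp}
If $f\step g$ are $n$-ary polymorphisms and $u_i\step v_i$ are homomorphisms $B\to A$, then $f(u_1,\dots,u_n)\step g(v_1,\dots,v_n)$.
\end{property}
\begin{proof}
An $r$-edge $\langle x,y\rangle$ of $B$ gives the $r$-edge $\langle (u_i(x))_i,(v_i(y))_i\rangle$ of $A^n$, to which $f\step g$ applies.
\end{proof}

$R$ is \emph{closed under converse} if $r^{-1}\in R$ for each $r\in R$.
In that case, we only consider structures which interpret $r$ and $r^{-1}$ by converse relations.
Then $\step$ is symmetric, and homomorphisms joined by a path are called \emph{homotopic}, noted $f\simeq g$.
By Property~\ref{p:comp}, homotopy classes of polymorphisms can be composed.
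They form an abstract clone $\Pol A/{\simeq}$.

Still in that case, an element $a$ of a structure is \emph{dominated} by $b\neq a$ if $b$ has all the attributes of $a$ and, for each $r$, all its $r$-successors.
Then $b$ also has all its $r$-predecessors.
The map sending $a$ to $b$ and fixing the other elements is an endomorphism, and it is a predecessor of the identity.
Applying it and removing $a$ is called a \emph{fold}.

\subsection{Related work}

RCA and Graph-FCA have been compared, on unary and binary data with existential scaling, in \cite{fokou}.
That comparison bears on the concepts that the two methods return.
The convergence of variants of RCA is studied in \cite{aoc}.
We are not aware of work on acceptable solutions beyond arity one.

Our tools come from constraint satisfaction.
The relation $\step$ is the edge relation of exponential digraphs.
Its symmetric form gives the links of \cite{llt} and the $\times$-homotopy of \cite{doch}.
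The idea that the identity is isolated once no fold is possible goes back to \cite{stong}.
In \cite{bw} for graphs, and in \cite{llt,bbdl} for structures, folds are used to determine when the two projections $A^2\to A$ are homotopic.
This is related in \cite{bw,bbdl} to the influence of distant boundary conditions, which is close in spirit to self-support.
Section~\ref{s:converse} adapts the technique to recognise, in all arities, the polymorphisms homotopic to a projection.
It uses the power structure of \cite{fv}.
Polymorphisms have been considered up to homotopy in order to prove hardness results \cite{kowz}.
Finally, tilings have been encoded in products of structures \cite{willard,tcd} and in undecidability proofs for promise constraint satisfaction \cite{larrauri}.

\section{Polyadic RCA}\label{s:poly}

In RCA, a named concept is applied to a successor of the object being described.
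We keep this rule for each argument of a $k$-ary concept.
If a name could be applied to the described tuple itself, then any relation would support itself.

\begin{definition}[Polyadic scaling]
For $X\subseteq G^k$ and $\bar r=(r_1,\dots,r_k)\in R^k$,
\[
\exists\bar r.X=\{x\in G^k\mid \text{for some } y\in X,\ \langle x_j,y_j\rangle\in r_j \text{ for all } j\}.
\]
\end{definition}

For $k=1$, this is existential scaling.
For $k=2$, it has the form of the $\exists$-condition used for extracting link keys \cite{linkkeys}.

Polyadic RCA alternates this scaling with Graph-FCA.
The concepts obtained from a set $S$ of scaled attributes are those of $[M\cup R\cup S]$.
Saturation and self-support together require that $S$ consist exactly of the attributes built on these concepts.
This yields the following definition.

\begin{definition}[Acceptable polyadic solution]
A \emph{concept system} is a set of relations $\Gamma$ such that $M\cup R\subseteq\Gamma=[\Gamma]$.
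It is an \emph{acceptable polyadic solution} if it is a fixed point of
\[
\Phi(\Gamma)=\bigl[M\cup R\cup\{\exists\bar r.X\mid X\in\Gamma \text{ of arity } k,\ \bar r\in R^k\}\bigr].
\]
\end{definition}

$\Phi$ is monotone.
Since $\exists\bar r.X$ is a conjunctive query, $\Phi(\Gamma)\subseteq\Gamma$ for each concept system.
Hence the least acceptable solution is $[M\cup R]$, the result of Graph-FCA.
The dual procedure $\overline{\mathrm{RCA}}$ of \cite{e23} scales all possible attributes, then repeatedly purges the unsupported ones.
Here it produces the decreasing sequence
\[
\Gamma^0=\text{all relations on } G,\qquad \Gamma^{d+1}=\Phi(\Gamma^d).
\]

\begin{example}[Graph-FCA has alternative solutions]\label{e:rca0}
The minimal RCA$^0$ example of \cite{e23} has objects $a,b,c,d$, no attribute, and the relation $r=\{a,b\}^2\cup\{\langle c,d\rangle,\langle d,c\rangle\}$.
No query defines $X=\{c,d\}$, because the constant map to $a$ is an endomorphism.
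However, $X=\exists r.X$, so $[\{r,X\}]$ is acceptable.
\end{example}

\section{The Galois connection}\label{s:galois}

\subsection{Scaling is one step of homotopy}

\begin{property}[The dual of $\Phi$]\label{p:dual}
For each concept system $\Gamma$, $\Pol\Phi(\Gamma)=\pred(\Pol\Gamma)$.
\end{property}
\begin{proof}
($\supseteq$) Let $f$ be a polymorphism with $f\step g\in\Pol\Gamma$, and let $X\in\Gamma$.
Take $x^1,\dots,x^n\in\exists\bar r.X$, with witnesses $y^1,\dots,y^n\in X$.
Then $g(y^1,\dots,y^n)$ belongs to $X$, and it is a witness for $f(x^1,\dots,x^n)$ because $f\step g$.
So $f$ preserves all generators of $\Phi(\Gamma)$.

($\subseteq$) Let $f\in\Pol\Phi(\Gamma)$ be $n$-ary.
It is a polymorphism of $A$.
List all triples $(u_j,r_j,v_j)$, $1\leq j\leq k$, such that $\langle u_j,v_j\rangle$ is an $r_j$-edge of $A^n$.
If there is none, then $f\step\pi_1$.
Otherwise, let
\[
X=\{(g(v_1),\dots,g(v_k))\mid g\in(\Pol\Gamma)^{(n)}\}.
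\]
The clone $\Pol\Gamma$ preserves $X$, so $X\in\Gamma$ by Theorem~\ref{th:polinv}.
For each $i\leq n$, the tuple $(\pi_i(u_j))_j$ belongs to $\exists\bar r.X$, with witness $(\pi_i(v_j))_j$.
Applying $f$ to these $n$ tuples gives $(f(u_j))_j\in\exists\bar r.X$.
A witness for this tuple comes from some $g\in\Pol\Gamma$ with $\langle f(u_j),g(v_j)\rangle\in r_j$ for all $j$.
This means $f\step g$.
\end{proof}

In particular, if $C\subseteq\Pol A$ is a clone, then so is $\pred(C)$.
The clones $\pred^d(C)$ form an increasing chain.
Their union is thus the least clone that contains $C$ and is closed under predecessors.

Let $C_d$ be the set of polymorphisms having a path of length at most $d$ to a projection, and let $C_\infty=\bigcup_d C_d$.

\begin{theorem}[Acceptable solutions are homotopy-closed clones]\label{th:galois}
Let $A$ be a finite relational context.
\begin{enumerate}
\item $\Pol$ and $\Inv$ are mutually inverse, order-reversing, bijections between the acceptable polyadic solutions and the clones $C\subseteq\Pol A$ such that $\pred(C)=C$.
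\item $\Gamma^d=\Inv C_d$ for all $d$, and the greatest acceptable solution is $\bigcap_d\Gamma^d=\Inv C_\infty$.
The solution is unique if and only if $C_\infty=\Pol A$.
\item If $R$ is closed under converse, then the lattice of acceptable polyadic solutions is dually isomorphic to the lattice of subclones of $\Pol A/{\simeq}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Theorem~\ref{th:polinv}, concept systems correspond to the clones included in $\Pol A$.
By Property~\ref{p:dual}, $\Phi$ corresponds to $\pred$.

(2) $\Pol\Gamma^0=C_0$, so $\Pol\Gamma^d=\pred^d(C_0)=C_d$.
The least clone closed under predecessors is $C_\infty$ and the greatest is $\Pol A$.

(3) In this case, a clone is closed under predecessors if and only if it is a union of homotopy classes.
\end{proof}

\begin{example}[Post's lattice]
The minimal two-context example of \cite{e23} has sets of objects $\{a,b\}$ and $\{c,d\}$, a bijection between them, and its converse.
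A polymorphism is an arbitrary operation on $\{a,b\}$, copied to $\{c,d\}$ by the bijection.
It takes arbitrary values on the tuples mixing the two sets, which have no edge and no attribute.
Two polymorphisms are homotopic exactly when they agree on $\{a,b\}^n$.
So $\Pol A/{\simeq}$ is the clone of all Boolean functions, and the acceptable polyadic solutions form the dual of Post's lattice \cite{post}.
Their unary parts are the four solutions found in \cite{e23}.
With three objects on each side, there are continuum many solutions \cite{ym}.
\end{example}

\subsection{A single formal context}

The body of a conjunctive query is a finite structure $B$, and its matches are the homomorphisms $B\to A$.
Call \emph{basin} a set $U$ of matches of some $B$ which is closed under predecessors.
It can be read as a relation of arity $|B|$.
If $R$ is closed under converse, then basins are the unions of connected components of the graph of matches.

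\begin{proposition}[All solutions in one concept lattice]\label{p:context}
Consider the formal context whose objects are the polymorphisms, whose attributes are the basins, and whose incidence is preservation.
Its extents are exactly the clones $\Pol\Gamma$, for $\Gamma$ an acceptable polyadic solution.
Moreover, the concepts of the greatest solution are exactly the relations
\[
\{(u(b_1),\dots,u(b_k))\mid u\in U\},
\]
for $U$ a basin of matches of some $B$, and $b_1,\dots,b_k\in B$.
\end{proposition}
\begin{proof}
Let $U$ be a basin.
If $f\step g$, $g$ preserves $U$, and $u_1,\dots,u_n\in U$, then $f(u_1,\dots,u_n)\step g(u_1,\dots,u_n)\in U$.
So $f$ preserves $U$.
Hence each extent is a clone closed under predecessors.
Conversely, let $C$ be such a clone.
Each $C^{(n)}$ is a basin of matches of $A^n$, and it is preserved by $C$.
An $n$-ary $f$ preserving it satisfies $f=f(\pi_1,\dots,\pi_n)\in C$.
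So $C$ is an extent, and Theorem~\ref{th:galois} gives the first claim.

Every extent contains $C_\infty$.
Thus every basin, and every displayed relation, belongs to $\Inv C_\infty$.
Conversely, let $X=\{x^1,\dots,x^n\}\in\Inv C_\infty$.
It is obtained from $B=A^n$, $U=C_\infty^{(n)}$ and $b_j=(x^1_j,\dots,x^n_j)$.
The empty relations are obtained from $U=\varnothing$.
\end{proof}

This says what self-supported concepts mean.
Graph-FCA keeps all the matches of a query, whereas the greatest solution may keep any basin of matches.
In Example~\ref{e:rca0}, the matches of the query $r(x,y)\wedge r(y,x)$ have three components: $\{a,b\}^2$, $\{(c,d)\}$ and $\{(d,c)\}$.
Projecting their unions on $x$ gives the eight concepts of the greatest RCA solution computed in \cite{e23}.

\subsection{Back to RCA}

RCA itself has a description of the same form, over a finite context.
Let $H$ be the structure on the non-empty subsets of $G$ in which $S$ has attribute $m$ if $S\subseteq m$, and $\langle S,T\rangle$ is an $r$-edge if $S\subseteq\exists r.T$.
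An endomorphism $f$ of $H$ \emph{respects} $X\subseteq G$ if $S\subseteq X$ implies $f(S)\subseteq X$.
Predecessors are defined as before, with $H$ in place of $A$.

\begin{proposition}[Galois description of RCA]\label{p:rca}
Consider the formal context whose objects are the endomorphisms of $H$, whose attributes are the subsets of $G$, and whose incidence is `respects'.
The acceptable solutions of RCA with existential scaling are exactly the intents whose extent is closed under predecessors.
\end{proposition}
\begin{proof}
An intent $\mathcal C$ is a closure system containing $M$.
If $f$ respects $X$ and $\varnothing\neq S\subseteq\exists r.X$, then $\langle S,X\rangle$ is an $r$-edge, so $f(S)\subseteq\exists r.f(X)\subseteq\exists r.X$.
Hence $\Phi_1(\mathcal C)\subseteq\mathcal C$.

Now let $\mathcal C$ be any closure system with $\Phi_1(\mathcal C)\subseteq\mathcal C$.
Let $\gamma$ and $\delta$ be the closure operators of $\mathcal C$ and $\Phi_1(\mathcal C)$.
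Writing $\leq$ for pointwise inclusion, we have $\gamma\leq\delta$ and, for $S\neq\varnothing$,
\[
\delta(S)=\bigcap\{m\in M\mid S\subseteq m\}\ \cap\ \bigcap\{\exists r.\gamma(T)\mid r\in R,\ S\subseteq\exists r.T\}.
\]
It follows that $\gamma$ and $\delta$ are endomorphisms of $H$, and that an endomorphism $f$ satisfies $f\step\gamma$ if and only if $f\leq\delta$.
The sets respected by $\gamma$ are those of $\mathcal C$, so $\mathcal C$ is an intent.
Its extent consists of the endomorphisms $f\leq\gamma$.
Since $f\step g\leq\gamma$ implies $f\step\gamma$, the predecessors of this extent are the endomorphisms $f\leq\delta$.
The two sets coincide if and only if $\delta=\gamma$, i.e.\ $\Phi_1(\mathcal C)=\mathcal C$.
\end{proof}

Folds, which are the elementary homotopy equivalences, do not affect the lattice of solutions.

\begin{proposition}[Invariance under folds]\label{p:fold}
Let $R$ be closed under converse.
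A fold of $A$ does not change, up to isomorphism, the lattice of acceptable solutions of RCA with existential scaling.
If $A$ has one symmetric relation and no attribute, then this solution is unique if and only if folding as long as possible leaves a single object.
\end{proposition}
\begin{proof}
Let $a$ be dominated by $b$, and let $A'$ be induced on $G'=G\setminus\{a\}$.
Call $X\subseteq G$ \emph{stable} if $a\in X$ implies $b\in X$.
Attributes, sets $\exists r.X$ and their intersections are stable.
If $X$ is stable, then $\exists r.X=\exists r.(X\cap G')$.
Let $\mathrm{res}(\mathcal C)=\{X\cap G'\mid X\in\mathcal C\}$.
For a closure system $\mathcal D$ on $G'$, let $\mathrm{ext}(\mathcal D)$ be the closure system on $G$ generated by $M$ and the sets $\exists r.Y$ with $Y\in\mathcal D$.
Then $\mathrm{ext}\circ\mathrm{res}=\Phi_1$ on systems of stable sets, and $\mathrm{res}\circ\mathrm{ext}$ is the function $\Phi_1$ of $A'$.
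So these monotone maps are inverse bijections between the two sets of fixed points.

For the second claim, we may thus assume that no fold is possible.
With one object, there is only one closure system.
With several, no object is isolated, so $\{\varnothing,G\}$ is acceptable.
Moreover, each $x\neq y$ has a neighbour outside the set $r(y)$ of neighbours of $y$.
So $G\setminus\{y\}=\exists r.(G\setminus r(y))$ for each $y$, and $2^G$ is acceptable as well.
\end{proof}

\section{The greatest solution for relations closed under converse}\label{s:converse}

In this section, $R$ is closed under converse.
By Theorem~\ref{th:galois}, we have to recognise the polymorphisms homotopic to a projection.
We do so for all arities by folding a single finite structure.

\subsection{A local test}

Let $P$ be the structure on the non-empty subsets of $G$ in which $T$ has attribute $m$ if $T\subseteq m$, and $\langle T,T'\rangle$ is an $r$-edge if $T\subseteq\exists r.T'$ and $T'\subseteq\exists r^{-1}.T$.
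The map $\supp$, sending a tuple to the set of its entries, is a homomorphism $A^n\to P$.

Starting from the product $A\times P$, repeatedly fold some $(x,T)$ onto some $(x',T)$ with the \emph{same} second component.
After $N<|G|\,2^{|G|}$ folds, we reach an induced substructure $E$ in which no such fold is possible.
Write the composition of the first $t$ folds as $(x,T)\mapsto(\rho_t(x,T),T)$.
Each $\rho_t:A\times P\to A$ is a homomorphism, $\rho_0(x,T)=x$, and $\rho_{t+1}\step\rho_t$.
Let $\rho=\rho_N$.
Then $(\rho(x,T),T)$ always belongs to $E$, and $\rho(x,T)=x$ if $(x,T)\in E$.

\begin{property}[Local test]\label{p:local}
A polymorphism $f$ of arity $n\geq2$ is homotopic to $\pi_1$ if and only if
\begin{equation}\label{eq:test}
\rho(f(x,b),T)=x\qquad\text{for all } (x,T)\in E \text{ and } b\in T^{n-1}.
\end{equation}
In that case, there is a path of length at most $2N$ from $f$ to $\pi_1$.
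\end{property}
\begin{proof}
($\Rightarrow$) Since $\pi_1$ satisfies \eqref{eq:test}, it suffices to show that if $g$ satisfies it and $f\step g$, then so does $f$.
Take $(x,T)\in E$ and $b\in T^{n-1}$, and let $x'=\rho(f(x,b),T)$.
Then $(x',T)\in E$.

If $(x,T)$ has attribute $m$, then $x$ and all entries of $b$ are in $m$.
So $(f(x,b),T)$ has attribute $m$, and so does $(x',T)$.

Let $(y,T')\in E$ be an $r$-successor of $(x,T)$.
As $T\subseteq\exists r.T'$, the tuple $b$ has an $r$-successor $b'\in (T')^{n-1}$.
Then $\langle f(x,b),g(y,b')\rangle\in r$.
Applying $\rho$, and \eqref{eq:test} for $g$, gives $\langle x',y\rangle\in r$.
So $(y,T')$ is an $r$-successor of $(x',T)$.

If $x'\neq x$, then $(x,T)$ could be folded onto $(x',T)$.
Hence $x'=x$.

($\Leftarrow$) Define the polymorphisms
\[
e_t(x,b)=\rho_t(x,\supp b),\qquad h_t(x,b)=e_t\bigl(f(e_t(x,b),b),\,b\bigr).
\]
We have $e_{t+1}\step e_t$, hence $h_{t+1}\step h_t$ by Property~\ref{p:comp}.
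Moreover $e_0=\pi_1$ and $h_0=f$.
As $(e_N(x,b),\supp b)\in E$, condition \eqref{eq:test} gives $h_N=e_N$.
Since $\step$ is symmetric, $h_0,\dots,h_N=e_N,\dots,e_0$ is the required path.
\end{proof}

\subsection{Reduction to a bounded arity}

Let $\nu=|G|+2$.
For $f$ of arity $n$ and $\sigma:\{1,\dots,n\}\to\{1,\dots,\nu\}$, the \emph{minor} $f_\sigma$ is defined by $f_\sigma(z_1,\dots,z_\nu)=f(z_{\sigma(1)},\dots,z_{\sigma(n)})$.

\begin{property}[Bounded arity]\label{p:arity}
A polymorphism $f$ belongs to $C_\infty$ if and only if all its minors $f_\sigma$ do.
\end{property}
\begin{proof}
The condition is necessary because $C_\infty$ is a clone.
Assume that it holds.
If $n=1$, then $f$ is obtained from $f_\sigma$ by identifying variables, so let $n\geq2$.
If the two binary projections are homotopic, then $f=\pi_1(f,g)\simeq\pi_2(f,g)=g$ for every $n$-ary polymorphism $g$, and we are done.

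Otherwise, by identifying variables, no two distinct projections of the same arity are homotopic.
So each $\sigma$ has a unique index $\iota(\sigma)$ with $f_\sigma\simeq\pi_{\iota(\sigma)}$.
By Property~\ref{p:comp}, $\iota(\tau\circ\sigma)=\tau(\iota(\sigma))$ for each map $\tau$ of $\{1,\dots,\nu\}$ into itself.

Call $I\subseteq\{1,\dots,n\}$ \emph{large} if $\iota(\chi)=1$, where $\chi$ is $1$ on $I$ and $2$ elsewhere.
Then $\iota(\sigma)=k$ if and only if $\sigma^{-1}(k)$ is large.
As $\nu\geq3$, any partition of $\{1,\dots,n\}$ into three, possibly empty, parts has exactly one large part.
So $\varnothing$ is not large, the whole set is large, and the complement of a large set is not large.
Hence, when a large set is split in two, one of the pieces is large.
Therefore some singleton is large.
After permuting variables, it is $\{1\}$.

Take $(x,T)\in E$ and $b=(b_2,\dots,b_n)\in T^{n-1}$.
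Choose $\sigma$ such that $\sigma^{-1}(1)=\{1\}$ and, for $i,j\geq2$, $\sigma(i)=\sigma(j)$ exactly when $b_i=b_j$.
Then $f(x,b)=f_\sigma(x,b^*)$ for some $b^*\in T^{\nu-1}$.
Since $f_\sigma\simeq\pi_1$, Property~\ref{p:local} gives $\rho(f(x,b),T)=x$.
Thus $f$ satisfies \eqref{eq:test}, and $f\simeq\pi_1$.
\end{proof}

\subsection{Convergence, generation and uniqueness}

We use two known facts.
Given digraphs $B_1,\dots,B_n$ and $D$, it is NEXPTIME-complete to decide whether there is a homomorphism $B_1\times\dots\times B_n\to D$ \cite[Theorem~1]{tcd}.
And a polymorphism $f$ of a loopless complete graph on at least three vertices which satisfies $f(x,\dots,x)=x$ is a projection \cite{gl}.

\begin{theorem}[Relations closed under converse]\label{th:converse}
For finite relational contexts in which $R$ is closed under converse:
\begin{enumerate}
\item $\Gamma^d$ is the greatest acceptable polyadic solution as soon as $d\geq|G|\,2^{|G|+1}$;
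\item this solution is $[M\cup R\cup\{U\}]$ for one computable relation $U$;
\item deciding whether the acceptable polyadic solution is unique is coNEXPTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Property~\ref{p:local} applies to each $\pi_i$ by permuting variables.
Its bound extends to unary polymorphisms, by adding a dummy variable and then identifying the two variables.
So $C_{2N}=C_\infty$, and Theorem~\ref{th:galois} applies.

(2) Let $U=C_\infty^{(\nu)}$, read as a relation of arity $|G|^\nu$.
It is computable and preserved by $C_\infty$.
A polymorphism preserving $U$ has all its minors in $U$, since $U$ contains the projections.
By Property~\ref{p:arity}, $C_\infty=\Pol(M\cup R\cup\{U\})$.

(3) By Theorem~\ref{th:galois} and Property~\ref{p:arity}, there are several solutions if and only if some $\nu$-ary polymorphism is homotopic to no projection.
Its table can be guessed, $E$ and $\rho$ computed, and \eqref{eq:test} tested for each variable, in exponential time.

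For hardness, take non-empty, pairwise disjoint, digraphs $B_1,\dots,B_n,D$, and two new elements $\alpha$ and $o$.
Let $Y$ be the union of the \emph{blocks} $\{\alpha\},B_1,\dots,B_n$ and $D\cup\{o\}$.
Let $Y'=\{y'\mid y\in Y\}$ be a disjoint copy, and $G=Y\cup Y'$.
The attributes are the singletons of $Y'$.
The relations are the following ones and their converses:
\begin{itemize}
\item inequality on $Y'$;
\item the equivalence $\theta$ on $Y$ whose classes are the blocks;
\item the relation $e$, made of the edges of all the digraphs and of loops on $\alpha$ and $o$;
\item the relation $\ell=\{\langle y',y\rangle\mid y\in Y\}\cup(\{\alpha'\}\times D)$.
\end{itemize}
We show that there are several solutions if and only if $\prod_j B_j$ has a homomorphism to $D$.

Let $h$ be such a homomorphism.
Call \emph{special} the tuples of $\{\alpha\}\times\prod_j B_j$.
Let $f(\alpha,b)=h(b)$ on these, and let $f$ be the first projection on the rest of $G^{n+1}$.
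The special tuples form a $\theta$-class and $e\subseteq\theta$, so $f$ preserves $\theta$ and $e$.
An $\ell$-predecessor of a special tuple begins with $\alpha'$, so $f$ preserves $\ell$.
The attributes and the inequality only involve $Y'$.
Hence $f$ is a polymorphism.
As $\theta$ is reflexive on $Y$, the block of the value at a tuple of $Y^{n+1}$ is constant along paths.
At a special tuple, this block is $D\cup\{o\}$ for $f$, but for no projection.
So $f\notin C_\infty$.

Conversely, let $f\notin C_\infty$ be a polymorphism of arity $p$.
Because of the inequality and the attributes, $f$ agrees with some $\pi_i$ on $(Y')^p$.
Tuples meeting both $Y$ and $Y'$ have no edge.
So, if $f$ also agreed with $\pi_i$ on $Y^p$, we would have $f\step\pi_i$.
Hence $f(x)\neq x_i$ for some $x\in Y^p$.
For all $z\in Y^p$, we have $\langle z_i',f(z)\rangle\in\ell$.
Thus $x_i=\alpha$ and $f(x)\in D$.

For $b\in\prod_j B_j$, obtain $x[b]$ from $x$ by replacing each entry in $B_j$ with $b_j$, and each entry in $D$ with $o$.
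Then $f(x[b])\in D\cup\{o\}$ by $\theta$, and $f(x[b])\in D\cup\{\alpha\}$ by $\ell$.
So $f(x[b])\in D$.
Since $\alpha$ and $o$ have $e$-loops, $b\mapsto f(x[b])$ is a homomorphism $\prod_j B_j\to D$.
\end{proof}

\section{Undecidability}\label{s:undec}

For any $R$, it is decidable whether a given relation belongs to the greatest solution.
Indeed, if it has $n\geq1$ tuples, it suffices to test it against the finite, computable, set $C_\infty^{(n)}$.
The same holds for the least solution.
We now show that, nonetheless, the equality of these two solutions cannot be decided.

A \emph{tile set} is a finite non-empty set $W$ with two relations $W_h,W_v\subseteq W^2$.
A \emph{periodic tiling} is a map $\tau:\mathbb Z_p^2\to W$, for some $p\geq1$, such that $\langle\tau(i,j),\tau(i+1,j)\rangle\in W_h$ and $\langle\tau(i,j),\tau(i,j+1)\rangle\in W_v$ for all $i,j$.
Its existence is undecidable \cite{gk}.

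We build a context in which a polymorphism switches some arcs of a digraph on, and must then put a tile on each pair of such arcs.
Along a path of polymorphisms, an arc can be switched off only after the arcs that follow it.
So everything can be switched off unless there is a cycle, and a cycle yields a periodic tiling.

\subsection{The construction}

Let $B$ consist of the \emph{arcs} $\{0,1\}^2$ and the \emph{squares} $\{0,1\}^4$.
Let $D=W\cup\{\on,\half,\off\}$.
Both sets carry six \emph{main} relations.
On $B$, these contain the edges listed below, the variables ranging over $\{0,1\}$.
On $D$, they contain all pairs except the forbidden ones.

\begin{center}
\begin{tabular}{lll}
relation & edges of $B$ & pairs forbidden in $D$\\ \hline
stay & $(x,x')\to(x,x')$ & $\langle\on,v\rangle$ with $v\notin\{\on,\half\}$\\
lock & $(x',x'')\to(x,x')$ & $\langle\on,\half\rangle$\\
row & $(x,x')\to(x,x',y,y')$ & $\langle\on,v\rangle$ with $v\notin W\cup\{\half\}$\\
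col & $(y,y')\to(x,x',y,y')$ & $\langle\on,v\rangle$ with $v\notin W\cup\{\off\}$\\
hor & $(x,x',y,y')\to(x',x'',y,y')$ & $W^2\setminus W_h$\\
ver & $(x,x',y,y')\to(x,x',y',y'')$ & $W^2\setminus W_v$
\end{tabular}
\end{center}

With $V=\{0,1\}^n$, the $n$-tuples of arcs are identified with $V^2$, and the $n$-tuples of squares with $V^4$.
The edges of $B^n$ are then given by the same table, the variables ranging over $V$.

The context $A_W$ has no attribute.
Its set of objects is the disjoint union $G=B\cup D\cup\{o\}$.
Each main relation consists of its edges in $B$, its pairs in $D$, and
\[
(\{\off,o\}\times G)\ \cup\ (D\times\{o\}).
\]
This adds no pair within $D$ and no edge leaving $B$.
In addition, $R$ contains all binary relations on $G$ that include $D\times G$.
These are called \emph{auxiliary}.

We write $f\both g$ if $f\step g$ and $g\step f$.
The constant operations with value $\off$ are polymorphisms, also noted $\off$.
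They satisfy $\off\step\pi_1$, because each relation includes $\{\off\}\times G$.

\begin{property}[Polymorphisms of $A_W$]\label{p:modes}
The polymorphisms of $A_W$ are the projections and the maps $G^n\to D$ preserving the main relations.
Moreover, $\pi_i\step g$ implies $g=\pi_i$.
\end{property}
\begin{proof}
Maps into $D$ preserve the auxiliary relations.
Let $f$ be a polymorphism with $f(x)\notin D$ for some $x$, and let $I(x)=\{i\mid x_i=f(x)\}$.
For any $y\in G^n$, the relation
\[
s_{x,y}=(D\times G)\cup\{\langle x_i,y_i\rangle\mid i\leq n\}
\]
is auxiliary, so $f(y)\in\{y_i\mid i\in I(x)\}$.
Choose such an $x$ with $I(x)$ of least size.
Suppose that $|I(x)|\geq2$.
Take $y\in B^n$ with exactly two values on $I(x)$ and a third one elsewhere.
Then $f(y)\notin D$ and $I(y)\subsetneq I(x)$, a contradiction.
So $I(x)=\{i\}$ and $f=\pi_i$.

If $\pi_i\step g$, take $x\in B^n$ in which the value $x_i$ occurs only once.
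For each $y$, $\langle x_i,g(y)\rangle\in s_{x,y}$ gives $g(y)=y_i$.
\end{proof}

If $f$ maps into $D$, then the auxiliary relations put no condition on $f\step g$.
We can thus ignore them below.
Call such an $f$ \emph{cyclic} if there is a directed cycle of lock-edges, possibly a loop, among the tuples of value $\on$.

\begin{property}[Switching off]\label{p:erase}
A polymorphism $f$ into $D$ which is not cyclic is joined to $\off$ by a sequence of $\both$-steps.
\end{property}
\begin{proof}
Suppose that $f$ takes the value $\on$.
Choose a tuple $u$ of value $\on$ which receives no lock-edge from a tuple of value $\on$.
Let $f'$ be $f$ with the value at $u$ changed to $\half$.
For a main $r$-edge $\langle a,b\rangle$, consider the pairs in $\{f(a),f'(a)\}\times\{f(b),f'(b)\}$.
The pair $\langle f(a),f(b)\rangle$ is allowed, and so is any pair beginning with $\half$.
This leaves $\langle f(a),\half\rangle$ with $b=u$, which is forbidden only if $f(a)=\on$ and $r$ is lock or col.
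The choice of $u$ excludes lock.
Col is excluded because it also forbids $\langle f(a),f(u)\rangle=\langle\on,\on\rangle$.
So $f'$ is a polymorphism, $f\both f'$, and $f'$ is not cyclic.

Repeating this leads to a polymorphism $g$ without the value $\on$.
Every forbidden pair containing $\off$ begins with $\on$, so $g\both\off$.
\end{proof}

\begin{property}[No tiling]\label{p:notiling}
If $W$ has no periodic tiling, then each polymorphism $f$ into $D$ is joined to $\off$ by a sequence of $\both$-steps.
\end{property}
\begin{proof}
Let $\varepsilon:G\to G$ send $D$ to $o$ and fix the other objects.
If $\langle x,y\rangle$ is in a main relation, then so are $\langle\varepsilon x,y\rangle$, $\langle x,\varepsilon y\rangle$ and $\langle\varepsilon x,\varepsilon y\rangle$.
Indeed, either $x$ and $y$ are both in $B$, or $\varepsilon x=o$ and $\langle x,o\rangle$ is an edge.
With $\varepsilon$ applied coordinatewise, $f\circ\varepsilon$ is thus a polymorphism and $f\both f\circ\varepsilon$.
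By Property~\ref{p:erase}, it suffices to show that $f\circ\varepsilon$ is not cyclic.

Otherwise, applying $\varepsilon$ to the cycle gives a closed walk of lock-edges in $(B\cup\{o\})^n$ on which $f$ has value $\on$.
No main edge leaves $B$, so each coordinate is either always $o$ or always an arc.
On the coordinates of the second kind, the tuples of the walk can be written $a_i=(x_i,x_{i+1})$ for $i\in\mathbb Z_p$.
Let $q_{i,j}$ be $(x_i,x_{i+1},x_j,x_{j+1})$ on these coordinates, and $o$ on the others.
Recall that $o$ has a loop in each main relation.
So $q_{i,j}$ receives a row-edge from $a_i$ and a col-edge from $a_j$, which forces $f(q_{i,j})\in W$.
It has a hor-edge to $q_{i+1,j}$ and a ver-edge to $q_{i,j+1}$.
Hence $(i,j)\mapsto f(q_{i,j})$ is a periodic tiling, a contradiction.
\end{proof}

\begin{property}[Tiling]\label{p:tiling}
If $W$ has a periodic tiling, then some polymorphism has no path to a projection, nor to $\off$.
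\end{property}
\begin{proof}
Let $\tau$ be a tiling of $\mathbb Z_p^2$.
For $n$ large enough, choose distinct $x_i\in V=\{0,1\}^n$, $i\in\mathbb Z_p$.
Let $Z$ be the set of the arcs $a_i=(x_i,x_{i+1})$.
Writing a square as a pair of arcs, define $f:G^n\to D$ by
\[
f(a_i)=\on,\qquad f(a_i,a_j)=\tau(i,j),\qquad f(a_i,a)=\half \text{ for } a\in V^2\setminus Z,
\]
and $f=\off$ elsewhere.

Only the edges starting at value $\on$ or at a tile need checking, and these are edges of $B^n$.
From $a_i$, stay leads to $\on$, lock to $\on$ or $\off$, row to $W\cup\{\half\}$, and col to $W\cup\{\off\}$.
As the $x_i$ are distinct, a hor-edge between two squares carrying tiles goes from some $(a_i,a_j)$ to $(a_{i+1},a_j)$.
Likewise, a ver-edge goes to $(a_i,a_{j+1})$.
So $f$ is a polymorphism.

For any polymorphisms $g\step g'$,
\begin{equation}\label{eq:lock}
g(a_i)=g(a_{i+1})=\on\quad\text{implies}\quad g'(a_i)=\on.
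\end{equation}
Indeed, the stay-loop on $a_i$ gives $g'(a_i)\in\{\on,\half,o\}$.
Property~\ref{p:modes} excludes $o$, since $a_i\in B^n$.
The lock-edge from $a_{i+1}$ excludes $\half$.
Hence every polymorphism reachable from $f$ has value $\on$ throughout $Z$.
\end{proof}

\subsection{Consequences}

\begin{theorem}[Undecidability]\label{th:undec}
The following holds for polyadic RCA, already on finite relational contexts with a single set of objects and no attribute.
\begin{enumerate}
\item It is undecidable whether the acceptable solution is unique.
\item When $R$ is closed under converse, it is undecidable whether there are at least three acceptable solutions.
\item For some context, the sequence $(\Gamma^d)_{d\geq0}$ is strictly decreasing.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If $W$ has no periodic tiling, then $C_\infty=\Pol A_W$, by Properties~\ref{p:modes} and~\ref{p:notiling} and $\off\step\pi_1$.
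If it has one, then $C_\infty\neq\Pol A_W$ by Property~\ref{p:tiling}.
By Theorem~\ref{th:galois}, the solution is unique if and only if $W$ has no periodic tiling.

(2) Add to $A_W$ the converses of its relations.
The polymorphisms are unchanged and $\step$ becomes $\both$.
By Property~\ref{p:modes}, each projection is alone in its homotopy class.
So $C_0$ and $\Pol A_W$ are two distinct clones closed under homotopy.
Any such clone other than $C_0$ contains a map into $D$, hence one of each arity.
If $W$ has no periodic tiling, then this clone is $\Pol A_W$ by Property~\ref{p:notiling}, and there are exactly two solutions.

Suppose now that $W$ has a periodic tiling.
The projections and the constants $\off$ form a clone.
By the remark after Property~\ref{p:dual}, the union of their homotopy classes is a clone.
It differs from $C_0$, and from $\Pol A_W$ by Property~\ref{p:tiling}.
So there is a third solution.

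(3) Let $W$ have one tile, compatible with itself in both directions.
Given $L\geq1$, choose distinct $x_0,\dots,x_L\in V$.
Define $f$ as in Property~\ref{p:tiling}, with $Z=\{a_0,\dots,a_{L-1}\}$.
The same verification shows that $f$ is a polymorphism of $A_W$.
It is not cyclic, so $f\in C_\infty$ by Property~\ref{p:erase}.
By \eqref{eq:lock}, after $L-1$ steps from $f$ the value at $a_0$ is still $\on$.
So $f\notin C_{L-1}$, and no $C_d$ equals $C_\infty$.
As $C_{d+1}=C_d$ would imply $C_d=C_\infty$, the sequence $\Gamma^d=\Inv C_d$ is strictly decreasing.
\end{proof}

\section{Conclusion}

We have given the acceptable solutions of RCA with existential scaling, and of its polyadic extension, a Galois dual.
In both cases, self-support of the concepts corresponds to closure of the dual objects under predecessors.
In the polyadic case, all solutions are the concepts of one formal context, and the concepts that Graph-FCA misses come from basins of matches of its queries.

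For the polyadic extension, closure under converse makes a sharp difference.
With it, one finite structure determines the greatest solution in all arities.
Without it, no algorithm can tell whether Graph-FCA returns the only acceptable solution.

Polyadic RCA is one way to let queries refer to named concepts, chosen because it extends both existential scaling and the $\exists$-condition of link keys.
Property~\ref{p:dual} is specific to it, and the dual of universal or cardinality scaling remains to be found.
The contexts of Section~\ref{s:undec} also use many relations.
We do not know whether uniqueness remains undecidable for a single directed relation.

\begin{thebibliography}{99}\small

\bibitem[Atencia et al., 2020]{linkkeys}
M. Atencia, J. David, J. Euzenat, A. Napoli and J. Vizzini.
Link key candidate extraction with relational concept analysis.
\emph{Discrete Applied Mathematics} 273, 2020.

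\bibitem[Bodnarchuk et al., 1969]{bkkr}
V. Bodnarchuk, L. Kaluzhnin, V. Kotov and B. Romov.
Galois theory for Post algebras I, II.
\emph{Cybernetics} 5, 1969.

\bibitem[Brice\~no et al., 2021]{bbdl}
R. Brice\~no, A. Bulatov, V. Dalmau and B. Larose.
Dismantlability, connectedness, and mixing in relational structures.
\emph{Journal of Combinatorial Theory B} 147, 2021. arXiv:1901.04398.

\bibitem[Brightwell and Winkler, 2000]{bw}
G. Brightwell and P. Winkler.
Gibbs measures and dismantlable graphs.
\emph{Journal of Combinatorial Theory B} 78, 2000.

\bibitem[ten Cate and Dalmau, 2012]{tcd}
B. ten Cate and V. Dalmau.
A note on the product homomorphism problem and CQ-definability.
arXiv:1212.3534, 2012.

\bibitem[Dochtermann, 2009]{doch}
A. Dochtermann.
Hom complexes and homotopy theory in the category of graphs.
\emph{European Journal of Combinatorics} 30, 2009.

\bibitem[Dolques et al., 2026]{aoc}
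X. Dolques, A. Braud, A. Gutierrez, M. Huchard and F. Le Ber.
Convergence issues in relational concept analysis based on AOC-posets.
arXiv:2609.00054, 2026.

\bibitem[Euzenat, 2023]{e23}
J. Euzenat.
Stepwise functional refoundation of relational concept analysis.
Research report 9518, Inria, 2023, revised 2025. arXiv:2310.06441.

\bibitem[Euzenat, 2025]{e25}
J. Euzenat.
The fixed-point semantics of relational concept analysis.
\emph{Journal of Artificial Intelligence Research}, 2025.

\bibitem[Feder and Vardi, 1998]{fv}
T. Feder and M. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory.
\emph{SIAM Journal on Computing} 28, 1998.

\bibitem[Ferr\'e and Cellier, 2020]{gfca}
S. Ferr\'e and P. Cellier.
Graph-FCA: an extension of formal concept analysis to knowledge graphs.
\emph{Discrete Applied Mathematics} 273, 2020.

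\bibitem[Fokou et al., 2024]{fokou}
V. Fokou, P. Cellier, X. Dolques, S. Ferr\'e and F. Le Ber.
Comparing relational concept analysis and Graph-FCA on their common ground.
hal-04622856, 2024.

\bibitem[Ganter and Wille, 1999]{gw}
B. Ganter and R. Wille.
\emph{Formal concept analysis: mathematical foundations}.
Springer, 1999.

\bibitem[Geiger, 1968]{geiger}
D. Geiger.
Closed systems of functions and predicates.
\emph{Pacific Journal of Mathematics} 27, 1968.

\bibitem[Greenwell and Lov\'asz, 1974]{gl}
D. Greenwell and L. Lov\'asz.
Applications of product colouring.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 25, 1974.

\bibitem[Gurevich and Koryakov, 1972]{gk}
Yu. Gurevich and I. Koryakov.
Remarks on Berger's paper on the domino problem.
\emph{Siberian Mathematical Journal} 13, 1972.

\bibitem[K\"otters, 2013]{kotters}
J. K\"otters.
Concept lattices of a relational structure.
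In \emph{Proc. ICCS}, 2013.

\bibitem[Krokhin et al., 2023]{kowz}
A. Krokhin, J. Opr\v{s}al, M. Wrochna and S. \v{Z}ivn\'y.
Topology and adjunction in promise constraint satisfaction.
\emph{SIAM Journal on Computing} 52, 2023. arXiv:2003.11351.

\bibitem[Larose et al., 2007]{llt}
B. Larose, C. Loten and C. Tardif.
A characterisation of first-order constraint satisfaction problems.
\emph{Logical Methods in Computer Science} 3(4), 2007. arXiv:0707.2562.

\bibitem[Larrauri, 2025]{larrauri}
A. Larrauri.
Ineffectiveness for search and undecidability of PCSP meta-problems.
In \emph{Proc. FOCS}, 2025.

\bibitem[Post, 1941]{post}
E. Post.
\emph{The two-valued iterative systems of mathematical logic}.
Princeton University Press, 1941.

\bibitem[Rouane-Hacene et al., 2013]{rca}
M. Rouane-Hacene, M. Huchard, A. Napoli and P. Valtchev.
Relational concept analysis: mining concept lattices from multi-relational data.
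\emph{Annals of Mathematics and Artificial Intelligence} 67, 2013.

\bibitem[Stong, 1966]{stong}
R. Stong.
Finite topological spaces.
\emph{Transactions of the American Mathematical Society} 123, 1966.

\bibitem[Willard, 2010]{willard}
R. Willard.
Testing expressibility is hard.
In \emph{Proc. CP}, LNCS 6308, 2010.

\bibitem[Yanov and Muchnik, 1959]{ym}
Yu. Yanov and A. Muchnik.
On the existence of $k$-valued closed classes without a finite basis.
\emph{Doklady Akademii Nauk SSSR} 127, 1959.

\end{thebibliography}

\end{document}
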